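\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\HICM}{\operatorname{HICM}}
\newcommand{\DICM}{\operatorname{DICM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hp}{Assumption}

\title{\bf The price of pivotal standardization for\\ specification testing in linear IV models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the power of the HICM specification test of \cite{AL26} can be improved. We use their measure of misspecification in the Gaussian white noise version of a linear IV model with $p$ endogenous variables and a nonparametric first stage. The conditional variance is known and has eigenvalues in a fixed interval. Let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of the kernel, whose effective rank we assume large relative to $p$, and let $B$ be a large enough bound on the norm of the reduced form. The smallest misspecification that a test can detect uniformly is of order $(p\sum_j\lambda_j^2)^{1/2}$. For tests that invert a fixed function of the standardized residuals, the sum of the first $p\log\log B$ eigenvalues must be added, and HICM attains the resulting order. Hence no test improves on HICM by more than a factor of order $\sqrt{\log\log B}$. For some kernels this factor is gained by a new test that separates the variance weights from the parameter value. For band-limited kernels and an unrestricted reduced form, we also find the exact minimum power of HICM under a particular smooth variance function, which can be arbitrarily close to a constant.
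\end{abstract}

\section{Introduction}

We study the linear instrumental variable model
\begin{equation}\label{eq:model}
y_i=Y_{2i}'\beta+u_i\qquad \E(u_i|Z_i)=0\qquad i=1,\dots,n\,,
\end{equation}
with $p$ endogenous variables and no restriction on the shape or the strength of the first stage $\E(Y_2|Z)$. A specification test asks whether any $\beta$ satisfies \eqref{eq:model}. If $\beta$ may be weakly identified, it cannot be estimated consistently. One can then use projection, see \cite{Dufour}, and reject the model when a robust confidence set for $\beta$ is empty.

\cite{AL26}, hereafter AL, build such a test on the Integrated Conditional Moment (ICM) statistics of \cite{Bierens} and \cite{AL23}. They divide each residual by its conditional standard deviation at the hypothesized $\beta$. At the true value the standardized residuals behave like white noise, so their statistic HICM is pivotal. They state that power tends to one as an integrated distance $\Delta$ from the model grows. They do not say how large $\Delta$ must be, and they leave open the comparison with other statistics of the same kind.

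We address both questions in the Gaussian white noise version of \eqref{eq:model}, with a known conditional variance whose eigenvalues lie in a fixed interval. Let $q=p+1$, let $\lambda_j$ be the eigenvalues of the ICM kernel, and let $B$ bound the norm of the reduced form, so that $B$ plays the role of $\sqrt n$. Suppose that the effective rank of the kernel is a large multiple of $q$ and that $B$ is large, in the sense of Assumption \ref{ass:large}. Then the smallest $\Delta$ that guarantees a given power has order
\begin{align*}
&\textstyle\big(q\sum_j\lambda_j^2\big)^{1/2} &&\text{among all tests,}\\
&\textstyle\big(q\sum_j\lambda_j^2\big)^{1/2}+\sum_{j\leq q\log\log B}\lambda_j &&\text{among residual tests.}
\end{align*}
A \emph{residual test} is a projection test that sees the data and the conditional variance only through the standardized residuals. It may use any kernel, any class of test functions as in \cite{SW98}, a supremum in place of an integral, or an adaptive rule. HICM attains the second order. When $B=\infty$, HICM and the best residual test both need $\Delta=4\sum_j\lambda_j$, up to a term of the first order. A new test attains the first order for every $B$. It treats the parameter in the variance weights as a separate argument, and it still needs only one simulated critical value.

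The additional term comes from the standardization itself. Because the weights depend on $\beta$, the mean of the standardized residuals is nonlinear in $\beta$. It can pass through many prescribed points while staying far from zero, and one of these points can offset the noise. For the band-limited kernels of AL, we construct a smooth and nearly constant variance function under which this yields an exact formula for the minimum power of HICM at any critical value. That result needs no condition on the effective rank.

Minimax rates for specification tests are known when the parameter can be estimated, see \cite{HS}, \cite{GL}, and, for recent kernel methods, \cite{SLZ}. The order $(\sum_j\lambda_j^2)^{1/2}$ is familiar for a simple null hypothesis, see \cite{IS} and \cite{LLM}. It corresponds to the square root of the number of instruments in \cite{MS}. An iterated logarithm also appears in \cite{Spokoiny}, where it is the cost of adapting to unknown smoothness and applies to all tests. Work on projection tests has focused on their critical values, see e.g.\ \cite{GKMC}, while \cite{MRS} exhibit designs where the robust score test for $\beta$ loses its power. We are not aware of an earlier lower bound for residual tests. Our bound for all tests adapts the second moment calculation for spiked Wishart matrices of \cite{PWBM}, with a negative spike as in \cite{BKW}. Our bound for residual tests borrows the likelihood encoder of information theory, see \cite{Cuff}.

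Section \ref{sec:frame} presents the model and the tests. Section \ref{sec:results} states the results, and Section \ref{sec:concl} concludes. Proofs are in Appendix \ref{sec:proofs}.

\section{Framework}\label{sec:frame}

Let $P$ be the law of $Z$, and write $m(z)/\sqrt n$ and $\Omega(z)$ for the conditional mean and variance of $(y,Y_2')'$. For fixed $m$, the sums $n^{-1/2}\sum_i f(Z_i)(y_i,Y_{2i}')'$ converge to a Gaussian process $Y(f)$, $f\in L^2(P)$, with mean $\int fm\,dP$ and covariance $\int f\tilde f\,\Omega\,dP$. We take this process as the observation and write
\begin{equation}\label{eq:wn}
Y=m+\Omega^{1/2}G\,,
\end{equation}
where $G$ is a standard white noise on $L^2(P)^q$ and $\|m\|^2=\int|m|^2dP<\infty$. The function $\Omega$ is known. It belongs to the class $\mathcal O_\kappa$ of measurable symmetric matrix functions with eigenvalues in $[1,\kappa]$.

Let $\Sph$ be the unit sphere of $\R^q$, and $\Sph_+$ the points with a positive first coordinate. We identify $\beta\in\R^p$ with the $b\in\Sph_+$ proportional to $(1,-\beta')'$. The null hypothesis is
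\[
H_0:\ m'b=0\quad\text{for some } b\in\Sph_+\,.
\]

\subsection{The HICM test}

Let $w(z)=\int\exp(is'z)\,d\mu(s)$, and let $W$ be the integral operator on $L^2(P)$ with kernel $w(z-\tilde z)$. It has eigenvalues $\lambda_1\geq\lambda_2\geq\dots\geq0$, orthonormal eigenfunctions $\phi_j$, and trace $w(0)$. We set $\|W\|_2^2=\sum_j\lambda_j^2$ and $\|f\|_W=\|W^{1/2}f\|$.

With $\sigma_b=(b'\Omega b)^{1/2}$, the standardized residual process is
\[
S_b=Y'b/\sigma_b=m'b/\sigma_b+\xi_b\,,
\]
where $\xi_b$ is a standard white noise on $L^2(P)$ for each $b$. The statistics of AL become
\[
\HICM(b)=\|S_b\|_W^2\qquad\text{and}\qquad \HICM^*=\min_{b\in\Sph}\HICM(b)\,.
\]
The test rejects if $\HICM^*$ exceeds $c_{1-\alpha}$, the $1-\alpha$ quantile of $\|\xi_b\|_W^2$. Misspecification is measured by
\[
\Delta(m,\Omega)=\min_{b\in\Sph}\|m'b/\sigma_b\|_W^2\,.
\]
This is the quantity $\tilde d_n^2$ in Section 3.3 of AL, except that we let $\beta$ range over $\R^p$ and they use a compact set.

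A test $\psi$ may depend on $\Omega$. It has level $\alpha$ if it rejects with probability at most $\alpha$ under $H_0$, for every $\Omega\in\mathcal O_\kappa$. Given a target power $\gamma$, its \emph{separation} is
\[
\sep(\psi,B)=\inf\left\{d^2:\ \E\psi\geq\gamma\ \text{ whenever }\ \Omega\in\mathcal O_\kappa,\ \|m\|\leq B,\ \Delta(m,\Omega)\geq d^2\right\}.
\]

\subsection{Residual tests}

We call $\psi$ a \emph{residual test} if there are measurable sets $A_b$, $b\in\Sph_+$, that do not depend on $\Omega$ and satisfy two conditions for every $b$:
\begin{itemize}
\item[(a)] a standard white noise belongs to $A_b$ with probability at least $1-\alpha$;
\item[(b)] $\psi=0$ almost surely on the event $\{S_b\in A_b\}$.
\end{itemize}
Such a test has level $\alpha$. For any fixed functional $T$, the statistic $T(S_b)$ is pivotal, and comparing $\inf_bT(S_b)$ with its $1-\alpha$ quantile gives a residual test. HICM is the case $T=\|\cdot\|_W^2$. The sets $A_b$ may depend on $P$, $W$, $\kappa$ and $B$.

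\subsection{A decoupled statistic}

The vector $b$ enters $S_b$ through the residual and through its weight. We give the weight its own argument $e\in\Sph$ and define
\[
\DICM^*=\min_{b\in\Sph}\max_{e\in\Sph}\left\{\|Y'b/\sigma_e\|_W^2-\tau(b,e)\right\},\qquad \tau(b,e)=w(0)\int\frac{\sigma_b^2}{\sigma_e^2}\,dP\,.
\]
The test rejects if $\DICM^*$ exceeds the $1-\alpha$ quantile of
\[
Q=\max_{b,e\in\Sph}\left|\,\|b'\Omega^{1/2}G/\sigma_e\|_W^2-\tau(b,e)\right| .
\]
If $m'b=0$, then $Y'b/\sigma_e$ is pure noise for every $e$. Hence $\DICM^*\leq Q$ under $H_0$, and the test has level $\alpha$ for any first stage. Its critical value depends on $\Omega$ but not on $\beta$.

\subsection{Subvector inference}

The subvector statistic of AL for $\beta_1=\beta_{0,1}$ is $\HICM^*$ applied to $(y-Y_{2,1}'\beta_{0,1},Y_{2,2}')'$. Any mean function of this vector can arise from a correctly specified model with $\beta_1\neq\beta_{0,1}$. Our results therefore also cover subvector tests based on this vector, with $p$ the number of nuisance coefficients.

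\section{Bounds on power}\label{sec:results}

We use the following quantities, where $r$ is the effective rank of the kernel and $r\leq\nu$:
\[
\rho=\sqrt q\,\|W\|_2\,,\qquad \Lambda(x)=\sum_{j\leq x}\lambda_j\,,\qquad r=\frac{\|W\|_2^2}{\lambda_1^2}\,,\qquad \nu=\frac{\tr W}{\lambda_1}\,.
\]
Unless stated otherwise, $c$, $C$ and $C_0$ denote positive constants that depend only on $(\alpha,\gamma,\kappa)$.

\begin{hp}\label{ass:basic}
$P$ is a nonatomic law on $\R^k$, $\mu$ is a finite nonzero symmetric measure, $p\geq1$, $\kappa>1$, and $0<\alpha<\gamma<1$.
\end{hp}

\begin{hp}\label{ass:large}
For a large enough $C_0$, we have $r\geq C_0q$ and $\max\{\nu,\exp(q^{C_0})\}\leq B\leq\infty$.
\end{hp}

For a product kernel and $k$ i.i.d.\ instruments, $r$ is the $k$-th power of its univariate value. It then grows geometrically in $k$, unless the univariate operator has rank one.

\subsection{All tests}

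\begin{theor}\label{th:all}
Under Assumptions \ref{ass:basic} and \ref{ass:large}, every test $\psi$ of level $\alpha$ has $\sep(\psi,B)\geq c\rho$, and $\sep(\DICM^*,B)\leq C\rho$. The lower bound continues to hold if $\mathcal O_\kappa$ is replaced by any one of its elements.
\end{theor}

The optimal order thus depends neither on the form of heteroskedasticity nor on $B$.

\subsection{Residual tests}

Our main result shows that residual tests behave differently.

\begin{theor}\label{th:res}
Under Assumptions \ref{ass:basic} and \ref{ass:large}, the following holds for every residual test $\psi$.
\begin{itemize}
\item[(i)] If $B<\infty$,
\begin{align*}
\sep(\psi,B)&\geq c\left\{\rho+\Lambda(q\log\log B)\right\},\\
\sep(\HICM^*,B)&\leq C\left\{\rho+\Lambda(q\log\log B)\right\}.
\end{align*}
\item[(ii)] If $B=\infty$,
\[
\sep(\psi,\infty)\geq4\tr W-C\rho\,,\qquad \sep(\HICM^*,\infty)\leq4\tr W+C\rho\,.
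\]
\end{itemize}
\end{theor}

Note that $\tr W/\rho\geq\sqrt{r/q}$. As $r/q\to\infty$, Result (ii) shows that HICM is minimax among residual tests, including the constant. In the same limit, the ratio of its separation to that of $\DICM^*$ diverges. This is so however close the fixed $\kappa$ is to one. Result (i) shows how slowly the loss builds up with the size of the reduced form.

\begin{corollary}\label{cor}
Under Assumptions \ref{ass:basic} and \ref{ass:large} with $B<\infty$, every test $\psi$ of level $\alpha$ satisfies
\[
\sep(\HICM^*,B)\leq C\sqrt{\log\log B}\ \sep(\psi,B)\,.
\]
Conversely, let $P$ be uniform on $[0,1]$, and $w(z)=\sin(\pi Kz)/(\pi Kz)$ with $K=\lfloor q\log\log B\rfloor$. If $\exp(q^C)\leq B<\infty$, then
\[
\sep(\HICM^*,B)\geq c\sqrt{\log\log B}\ \sep(\DICM^*,B)\,.
\]
\end{corollary}

\subsection{Exact minimum power of HICM}

The variance function behind Theorem \ref{th:res} depends on the test and oscillates quickly. For HICM with the kernels used by AL, a single smooth function is enough.

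\begin{hp}\label{ass:band}
$P$ has a density that is positive on some open ball. The support of $\mu$ is bounded and contains a neighborhood of the origin.
\end{hp}

\begin{theor}\label{th:exact}
Under Assumptions \ref{ass:basic} and \ref{ass:band}, there is an infinitely differentiable $\Omega\in\mathcal O_\kappa$, depending only on $p$, $\kappa$ and the ball, such that for all $d>0$ and $t>0$
\[
\inf_{m:\ \Delta(m,\Omega)\geq d^2}\Pr\left[\HICM^*>t\right]=\Pr\Big[\max_{b\in\Sph}\|\xi_b\|_W\leq d-\sqrt t\,\Big].
\]
The infimum is unchanged if $m$ is required to be infinitely differentiable.
\end{theor}

The right-hand side is the bound given by the triangle inequality, which therefore cannot be improved. In particular, the minimum power of the test of AL is zero for $d^2\leq c_{1-\alpha}$. A less conservative critical value does not remove the problem. For every $t>0$, the minimum power is at most $\Pr[\|\xi_b\|_W^2\leq d^2]$, and $\|\xi_b\|_W^2$ has mean $\tr W$.

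\section{Concluding remarks}\label{sec:concl}

Under our assumptions, no other fixed function of the standardized residuals improves the order of the separation of HICM. Tests that make further use of the conditional variance can improve it. The gain is of order at most $\sqrt{\log\log B}$, so in practical terms our results support the choice made by AL.

All results concern the Gaussian model \eqref{eq:wn} with known $\Omega$, and we have not studied $\DICM^*$ with an estimated variance. Theorems \ref{th:all} and \ref{th:res} do not cover kernels of small effective rank. The lower bound in Theorem \ref{th:res} places no common smoothness bound on $m$ or $\Omega$, and the best residual test under such a bound remains to be found.

\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Notations and preliminary results}

``With high probability'' means with probability at least $1-\delta_0$, where $\delta_0>0$ is as small as we need given $(\alpha,\gamma)$. Constants may change from line to line, and $C_0$ is chosen last. Under Assumption \ref{ass:large}, $q\lambda_1\leq\rho\leq\tr W$. As the eigenvalues decrease, $\Lambda(ax)\leq2a\Lambda(x)$ for $a,x\geq1$. Define
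\[
F(b,e)=W^{1/2}(m'b/\sigma_e)\,,\qquad \zeta(b,e)=W^{1/2}(b'\Omega^{1/2}G/\sigma_e)\,,
\]
and $F(b)=F(b,b)$, $\zeta(b)=\zeta(b,b)$. Then $\E\|\zeta(b,e)\|^2=\tau(b,e)$ and $\tau(b,b)=\tr W$. The Gaussian field $\zeta$ is Lipschitz in mean square, and we use a continuous version.

The first two lemmas control the noise.

\begin{lem}\label{lem:quad}
Let $V$ be a nonnegative trace class operator on $L^2(P)$. Let $U_t:L^2(P)^q\to L^2(P)$, $t\in\Sph\times\Sph$, satisfy $\|U_t\|\leq L$ and $\|U_t-U_s\|\leq L|t-s|$. With high probability,
\[
\sup_t\left|\,\|U_tG\|_V^2-\E\|U_tG\|_V^2\right|\leq CL^2\left(\sqrt q\,\|V\|_2+q\|V\|\right).
\]
\end{lem}

\begin{proof}
Let $T$ be symmetric and of trace class. Lemma 1 of \cite{LM}, applied to its positive and negative parts, gives
\[
\Pr\left[\,|\ip{G}{TG}-\tr T|>4\sqrt u\,\|T\|_2+4u\|T\|\,\right]\leq4e^{-u}.
\]
Let $T_t=U_t^*VU_t$. In both norms, $T_t$ is at most $L^2$ times $V$, and $T_t-T_s$ is at most $2L^2|t-s|$ times $V$. Take nets of $\Sph\times\Sph$ of mesh $2^{-j}$, $j\geq0$, with at most $e^{Cq(j+1)}$ points, and link each point to a nearest point of the previous net. Apply the inequality to the points of the first net and to the links at level $j$, with $u$ a large multiple of $q(j+1)$. Summing the bounds and the probabilities over $j$ gives the result.
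\end{proof}

Multiplication by $b'\Omega^{1/2}/\sigma_e$ satisfies the conditions with $L=2\kappa$. Under Assumption \ref{ass:large}, we thus have
\begin{equation}\label{eq:Q}
Q\leq C\rho\quad\text{with high probability.}
\end{equation}
Hence the critical value of $\DICM^*$ is at most $C\rho$, and $c_{1-\alpha}\leq\tr W+C\rho$.

\begin{lem}\label{lem:lin}
Let $K\geq q$ be an integer. Let $\mathcal U$ be a nonrandom set of unit vectors of $L^2(P)$ that can be covered by $(4/\varepsilon)^K$ balls of radius $\varepsilon$, for all $\varepsilon\leq2$. With high probability,
\[
H:=\sup_{u\in\mathcal U}\max_{b,e\in\Sph}|\ip{u}{\zeta(b,e)}|\quad\text{satisfies}\quad H^2\leq C\{\Lambda(K)+q\lambda_1\}\,.
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the projection on $\phi_1,\dots,\phi_K$. We have $\E\|\Pi\zeta(b,e)\|^2\leq\kappa\Lambda(K)$ and $\|\Pi W\|_2^2\leq\lambda_1\Lambda(K)$. Lemma \ref{lem:quad} with $V=\Pi W$ then bounds $\max\|\Pi\zeta\|^2$ by $C\{\Lambda(K)+q\lambda_1\}$.

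The process $\ip{u}{(I-\Pi)\zeta(b,e)}$ has variance at most $C\lambda_{K+1}$. It is Lipschitz in $(u,b,e)$ in mean square, with constant $C\sqrt{\lambda_{K+1}}$. Dudley's entropy bound, see \citet[Corollary 2.2.8]{VW}, shows that its expected absolute supremum is at most $C\sqrt{K\lambda_{K+1}}\leq C\sqrt{\Lambda(K)}$. Markov's inequality completes the proof.
\end{proof}

The next two lemmas construct least favorable means. We first draw a map through prescribed points, and then represent it as an average of standardized linear functions.

\begin{lem}\label{lem:curve}
Let $b_1,\dots,b_N\in\Sph$ be such that the $2N$ points $\pm b_i$ are $2\delta$-separated, with $0<\delta\leq1$. Let $j_1,\dots,j_q$ be distinct indices with $0<d\leq R\sqrt{\lambda_{j_l}}$. Let $y_1,\dots,y_N\in L^2(P)$ be orthogonal to all $\phi_{j_l}$, with $\|y_i\|_W\geq d$ and $\|y_i\|\leq R$. Then there is an odd map $g$ from $\Sph$ to the span of the $y_i$ and the $\phi_{j_l}$, with Lipschitz constant $3R/\delta$, such that
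\[
g(b_i)=y_i\,,\qquad \|g(b)\|\leq R\,,\qquad \|g(b)\|_W\geq d\quad\text{for all }b\,.
\]
\end{lem}

\begin{proof}
Let $g_0$ be the linear map that sends the $l$-th basis vector of $\R^q$ to $d\,\phi_{j_l}/\sqrt{\lambda_{j_l}}$. On $\Sph$, $\|g_0\|_W=d$ and $\|g_0\|\leq R$. If $|b-b_i|\leq\delta$, set
\[
g(b)=y_i\sin a+g_0(b)\cos a\,,\qquad a=\frac\pi2\Big(1-\frac{|b-b_i|}{\delta}\Big),
\]
and $g(-b)=-g(b)$. Elsewhere set $g=g_0$. The norm bounds hold because $y_i$ and $g_0(b)$ are orthogonal for both scalar products. The derivative in $a$ has norm at most $R$, so the Lipschitz constant is at most $R+\pi R/(2\delta)$.
\end{proof}

\begin{lem}\label{lem:rep}
Let $g:\Sph\to L^2(P)$ be odd, bounded by $L$, and $L$-Lipschitz. Let $D\geq1$ be an integer, let $h$ be uniform on $\Sph$, and let $c_D=1/\E|h'b|^{2D+1}$, which does not depend on $b\in\Sph$.
\begin{itemize}
\item[(i)] The map $g_D(b)=c_D\,\E[g(h)(h'b)^{2D+1}]$ satisfies $\sup_b\|g_D(b)-g(b)\|\leq L\sqrt{q/D}$.
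\item[(ii)] Let $j$ be binomial $(D,1/2)$ and independent of $h$, and call $\ell=(h,j)$ a label. There are $s,A>0$ depending only on $(q,D,\kappa)$, with $\log A\leq CD\log(qD)$, such that
\[
\Omega_\ell=I+js\,hh'\qquad\text{and}\qquad m_\ell=(-1)^jA\,g(h)\,h
\]
satisfy $\Omega_\ell\in\mathcal O_\kappa$ and
\[
\sup_{b\in\Sph}\left\|\E\left[m_\ell'b\,(b'\Omega_\ell b)^{-1/2}\right]-g(b)\right\|\leq2L\sqrt{q/D}\,.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $x=h'b$. As $g$ is odd, $g_D(b)$ is the mean of $g(\operatorname{sign}(x)h)$ under the law with density $c_D|x|^{2D+1}$. Under this law $x^2$ is Beta$(D+1,(q-1)/2)$, so $1-x^2$ has mean at most $q/(2D)$. It remains to note that $|\operatorname{sign}(x)h-b|^2\leq2(1-x^2)$.

(ii) Let $s=\min(\kappa-1,1)/(2D^3)$, so that $js\leq\kappa-1$. Let $a_D=\prod_{i=0}^{D-1}(i+1/2)\geq1/2$. The function $f_x(t)=x(1+tx^2)^{-1/2}$ has derivative
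\begin{equation}\label{eq:der}
f_x^{(D)}(t)=(-1)^Da_D\,x^{2D+1}(1+tx^2)^{-D-1/2}.
\end{equation}
By the mean value theorem for finite differences, there is $t\in[0,Ds]$ with
\[
\E\left[(-1)^jf_x(js)\,\middle|\,h\right]=(-s/2)^Df_x^{(D)}(t)=(s/2)^Da_D\,x^{2D+1}\theta\,,
\]
where $1\geq\theta\geq1-(D+1/2)Ds\geq1-1/D$. Take $A=c_D(2/s)^D/a_D$. Since $m_\ell'b\,(b'\Omega_\ell b)^{-1/2}=(-1)^jAg(h)f_x(js)$, its mean is within $L/D$ of $g_D(b)$, and (i) applies. Jensen's inequality gives $c_D\leq q^{D+1/2}$, whence the bound on $\log A$.
\end{proof}

\subsection{Proof of Theorem \ref{th:all}}

\subsubsection{Upper bound}

Suppose $\Delta=\Delta(m,\Omega)>0$. For each $e$, $F(b,e)$ is linear in $b\in\R^q$. Hence $|b|_m=\max_{e\in\Sph}\|F(b,e)\|$ is a norm, and taking $e=b/|b|$ shows that $|b|_m\geq\sqrt\Delta\,|b|$. Its unit sphere has a $1/2$-net, in the same norm, with at most $5^q$ points. For each point of the net pick a maximizing $e$, and let $\mathcal E$ be the set of these vectors. By the triangle inequality,
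\[
\max_{e\in\mathcal E}\|F(b,e)\|\geq|b|_m/2\geq\sqrt\Delta/2\qquad\text{for all }b\in\Sph\,.
\]
Let $\mathcal U$ be the set of unit vectors in the ranges of $F(\cdot,e)$, $e\in\mathcal E$. These are at most $5^q$ subspaces of dimension at most $q$. So Lemma \ref{lem:lin} applies with $K\leq Cq$, and $H^2\leq Cq\lambda_1\leq C\rho$ with high probability. For $e\in\mathcal E$, omitting the arguments $(b,e)$,
\[
\|F+\zeta\|^2-\tau\geq\|F\|^2-2\|F\|H-Q\geq\|F\|^2/2-2H^2-Q\,.
\]
With \eqref{eq:Q}, we get $\DICM^*\geq\Delta/8-C\rho$ with probability at least $\gamma$. This exceeds the critical value when $\Delta$ is a large enough multiple of $\rho$.

\subsubsection{Lower bound}

Fix $\Omega\in\mathcal O_\kappa$ and $s\in(0,1/2]$, and let $a=s\sqrt q/\|W\|_2$. Draw $m=\sqrt a\,W^{1/2}\tilde G$, where $\tilde G$ is an independent copy of $G$ and $W^{1/2}$ acts on each component. Then
\[
\E\|m'b/\sigma_b\|_W^2=a\iint\frac{w^2(z-\tilde z)}{\sigma_b(z)\sigma_b(\tilde z)}\,dP(z)\,dP(\tilde z)\geq\frac{a\|W\|_2^2}{\kappa}=\frac{s\rho}{\kappa}\,.
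\]
Apply Lemma \ref{lem:quad} to $U_bf=\sigma_b^{-1}W^{1/2}(b'f)$, with $V=W$ and $L=C\sqrt{\lambda_1}$. The deviation from the mean is at most $Ca\lambda_1\rho=Cs\rho\sqrt{q/r}$, uniformly in $b$. Moreover, $\E\|m\|^2=sq\nu\sqrt{q/r}\leq B^2/C_0$. For $C_0$ large, we thus have with high probability
\begin{equation}\label{eq:prior}
\Delta(m,\Omega)\geq s\rho/(2\kappa)\qquad\text{and}\qquad\|m\|\leq B\,.
\end{equation}

Let $v$ be uniform on $\{\pm q^{-1/2}\}^q$ and independent of $m$. The mean $(I-vv')m$ satisfies $H_0$. We bound the total variation distance between the laws of $Y$ under the two priors. It is enough to do so for $\Omega=I$, since the general case is obtained by adding an independent noise with variance $\Omega-I$.

Let $a_j=a\lambda_j\leq s$ and $\theta_j=a_j/(1+a_j)$, so that $\sum_j\theta_j^2\leq s^2q$. The vectors $Y(\phi_j)$ are sufficient. They are independent $N(0,(1+a_j)I)$ under the first prior. Under the second prior and given $v$, they are independent $N(0,(1+a_j)(I-\theta_jvv'))$. Let $\mathcal L$ be the likelihood ratio of the second law to the first, and $\tilde v$ an independent copy of $v$. Gaussian integration gives
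\[
\E\mathcal L^2=\E\prod_j\left(1-\theta_j^2(v'\tilde v)^2\right)^{-1/2}\leq\E\exp\left(s^2q(v'\tilde v)^2\right)\leq(1-2s^2)^{-1/2}.
\]
The last step holds because $\E\exp(u\sqrt q\,v'\tilde v)\leq\exp(u^2/2)$ for all real $u$. The total variation distance is at most $(\E\mathcal L^2-1)^{1/2}$, which is below $(\gamma-\alpha)/2$ for a small constant $s$. A test of level $\alpha$ then has average power at most $(\alpha+\gamma)/2$ under the first prior. Its power is therefore less than $\gamma$ at some $m$ that satisfies \eqref{eq:prior}. \qed

\subsection{Proof of Theorem \ref{th:res}}

\subsubsection{Upper bounds}

By the triangle inequality,
\begin{equation}\label{eq:triangle}
\sqrt{\HICM^*}\geq\sqrt\Delta-\max_b\|\zeta(b)\|\,.
\end{equation}
By \eqref{eq:Q}, both $c_{1-\alpha}$ and, with high probability, $\max_b\|\zeta(b)\|^2$ are at most $\tr W+C\rho$. This proves the upper bound in (ii).

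Now let $\|m\|\leq B<\infty$. For $b\in\Sph$, $\sigma_b^{-1}=\kappa^{-1/2}(1-x)^{-1/2}$ with $x=1-b'\Omega b/\kappa\in[0,1-1/\kappa]$. Truncating the binomial series at an order $D\leq C\log B$ leaves a uniform error of at most $B^{-2}$. Hence there is a polynomial $F_D$ in $b$ of degree at most $2D+1$, with coefficients in $L^2(P)$, such that
\begin{equation}\label{eq:poly}
\max_{b\in\Sph}\|F(b)-F_D(b)\|\leq\sqrt{\lambda_1}/B\leq\sqrt{\lambda_1}/\nu\,.
\end{equation}
Let $\mathcal U=\{F_D(b)/\|F_D(b)\|:\ b\in\Sph,\ F_D(b)\neq0\}$. It lies in a finite-dimensional space $E_0$.

To cover $\mathcal U$, consider the half-spaces $\{f\in E_0:\ip{f}{u}>0\}$, $u\in\mathcal U$. By Warren's theorem, in the form given by \cite{GJ}, $N\geq q$ polynomials of degree at most $D'$ in $q$ variables take at most $(8eD'N/q)^q$ sign patterns. Apply this to the polynomials $b\mapsto\ip{f_i}{F_D(b)}$. If the half-spaces shatter $N\geq q$ points $f_i$, then $2^N\leq(8e(2D+1)N/q)^q$. Their Vapnik--Chervonenkis dimension $V_0$ is thus at most $Cq\log(D+2)\leq Cq\log\log B$.

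By \cite{Haussler}, a subfamily whose pairwise symmetric differences have probability at least $\varepsilon$ has at most $e(V_0+1)(2e/\varepsilon)^{V_0}$ members. Under the standard normal law on $E_0$, the symmetric difference of two half-spaces has probability equal to the angle between their normals $u,\tilde u$ divided by $\pi$. This is at least $\|u-\tilde u\|/\pi$. So Lemma \ref{lem:lin} applies with $K\leq Cq\log\log B$, and with high probability
\[
H^2\leq C\{\rho+\Lambda(q\log\log B)\}\,.
\]
On the event in \eqref{eq:Q}, $\|\zeta(b)\|^2\leq C\nu\lambda_1$ for all $b$. Then \eqref{eq:poly} yields $|\ip{F(b)}{\zeta(b)}|\leq(\|F(b)\|+\sqrt{\lambda_1})H+C\lambda_1$. Therefore, for all $b$,
\[
\HICM(b)-\tr W\geq\|F(b)\|^2/2-3H^2-C\lambda_1-Q\geq\Delta/2-C\{\rho+\Lambda(q\log\log B)\}\,.
\]
As $c_{1-\alpha}\leq\tr W+C\rho$, the upper bound in (i) follows.

\subsubsection{A least favorable design}

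Both lower bounds follow from the next lemma.

\begin{lem}\label{lem:main}
Let Assumption \ref{ass:basic} hold. Let $J\geq1$ be an integer, $\vartheta\in[0,1)$, $\varepsilon\in(0,1)$, and $0<d^2\leq4J\lambda_q$. Let $X=\sum_{j=q+1}^{q+J}\lambda_j\chi^2_{1,j}$, with independent chi-square variables on one degree of freedom. For every residual test $\psi$, there are $\Omega\in\mathcal O_\kappa$ and $m$ such that
\begin{gather*}
\sqrt{\Delta(m,\Omega)}\geq d-\varepsilon\sqrt{\lambda_1}\,,\qquad \log\|m\|\leq(qJ)^{C_1}e^{C_1J/q},\\
\E\psi\leq\alpha+\Pr\left[2(1+\vartheta)X<d^2\right]+4\varepsilon\,,
\end{gather*}
where $C_1\geq1$ depends only on $(\varepsilon,\vartheta,\kappa)$.
\end{lem}

\begin{proof}
In this proof, constants depend on $(\varepsilon,\vartheta,\kappa)$. We draw $(m,\Omega)$ at random, independently of $G$, and bound the average power. We identify $\R^J$ with the span of $\phi_{q+1},\dots,\phi_{q+J}$.

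\emph{Step 1: a shift that preserves white noise.} Let $x$ and $\tilde x$ be independent standard normal vectors of $\R^J$, and let
\begin{equation}\label{eq:coupling}
y=-(1+\vartheta)x+\sqrt{1-\vartheta^2}\,\tilde x\,.
\end{equation}
Then $x+y$ is standard normal, $y\sim N(0,2(1+\vartheta)I)$, and $x$ has conditional variance $(1-\vartheta)I/2$ given $y$. Let $\omega(x,y)$ be the joint density divided by the product of the marginal densities. Each pair of coordinates has squared correlation $(1+\vartheta)/2$. Under the product of the marginals, $\omega$ therefore has second moment $(2/(1-\vartheta))^J$. Set
\[
N=\left\lceil\varepsilon^{-2}\left(2/(1-\vartheta)\right)^J\right\rceil,\quad R=2\sqrt{J/\varepsilon}\,,\quad \mathcal Y=\{y\in\R^J:\|y\|_W\geq d,\ \|y\|\leq R\}\,.
\]
By Markov's inequality, $\Pr[y\notin\mathcal Y]\leq\Pr[2(1+\vartheta)X<d^2]+\varepsilon$.

\emph{Step 2: the target map.} By a volume comparison, the ball of radius $1/2$ in $\R^p$ contains $N$ points at mutual distances at least $2\delta$, where $\delta=N^{-1/p}/4$. Add a positive first coordinate to obtain $b_1,\dots,b_N\in\Sph_+$. The points $\pm b_i$ are $2\delta$-separated. Draw $y_1,\dots,y_N$ independently from the marginal law of $y$. Apply Lemma \ref{lem:curve} to the pairs $(b_i,y_i)$ with $y_i\in\mathcal Y$, taking $j_l=l$. This is allowed since $d\leq R\sqrt{\lambda_q}$. We obtain a map $g$ with $\|g(b)\|_W\geq d$ for all $b$, and $g(b_i)=y_i$ whenever $y_i\in\mathcal Y$.

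Next apply Lemma \ref{lem:rep}(ii) with $L=3R/\delta$, and let $f_b$ be the mean of $m_\ell'b\,(b'\Omega_\ell b)^{-1/2}$ over the label. A nonrandom $D\leq CqJN^{2/p}$ ensures that
\begin{equation}\label{eq:approx}
\sup_b\|f_b-g(b)\|\leq\varepsilon\sqrt{1-\vartheta}/4\,.
\end{equation}

\emph{Step 3: the design.} Let $\Phi^2=\sum_{j\leq q+J}\phi_j^2$ and $\iota>0$. As $P$ is nonatomic, we can split $\R^k$ into finitely many cells, on each of which $\Phi^2$ has integral at most $\iota$. Give the cells independent labels, independently of the $y_i$. On a cell with label $\ell$, set $\Omega(z)=\Omega_\ell$ and $m(z)=m_\ell(z)$. Note that $\Omega$ does not depend on the $y_i$. We have $|m|\leq AR\Phi$, so $\|m\|\leq AR\sqrt{q+J}$. As $p\geq q/2$, the bounds on $A$, $D$ and $N$ give the stated bound on $\log\|m\|$.

Let $\eta_b=m'b/\sigma_b-f_b$. Given the $y_i$, its restrictions to the cells are independent and centered. By the Cauchy--Schwarz inequality on each cell,
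\begin{equation}\label{eq:weak}
\E\left[\ip{\eta_b}{f}^2\,\middle|\,y_1,\dots,y_N\right]\leq A^2R^2\,\iota\,\|f\|^2\qquad\text{for all }f\in L^2(P)\,.
\end{equation}
In particular, $\E\|\eta_b\|_W^2\leq A^2R^2\iota\tr W$. The map $b\mapsto\eta_b$ is bounded and Lipschitz in $L^2(P)$, with nonrandom constants that do not depend on $\iota$. So $\max_b\|\eta_b\|_W\to0$ in probability as $\iota\to0$. With \eqref{eq:approx}, we get for small $\iota$
\begin{equation}\label{eq:far}
\Pr\left[\sqrt{\Delta(m,\Omega)}\geq d-\varepsilon\sqrt{\lambda_1}\right]\geq1-\varepsilon\,.
\end{equation}

\emph{Step 4: a change of measure.} Let $x_i$ be the projection of $\xi_{b_i}$ on $\R^J$. Let $\omega_i=\omega(x_i,y_i)$ and $\bar\omega=N^{-1}\sum_i\omega_i$. Given $G$ and the labels, the $\omega_i$ are independent with mean one. Each $x_i$ is standard normal and independent of $y_i$. Hence $\E(\bar\omega-1)^2\leq\varepsilon^2$ by the choice of $N$. Moreover,
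\[
\ind\left[S_{b_i}\in A_{b_i}\text{ for some }i\right]\geq\frac1N\sum_{i=1}^N\omega_i\,\ind\left[y_i\in\mathcal Y,\ S_{b_i}\in A_{b_i}\right]-|\bar\omega-1|\,,
\]
because the right-hand side is at most one, and is nonpositive when the left-hand side is zero. Let $\Pr_i$ be the probability with density $\omega_i$ with respect to $\Pr$. Taking expectations,
\begin{equation}\label{eq:encoder}
\Pr\left[S_{b_i}\in A_{b_i}\text{ for some }i\right]\geq\frac1N\sum_{i=1}^N{\Pr}_i\left[y_i\in\mathcal Y,\ S_{b_i}\in A_{b_i}\right]-\varepsilon\,.
\end{equation}

\emph{Step 5: the law of $S_{b_i}$ under $\Pr_i$.} Under $\Pr$, $\xi_{b_i}$ is a standard white noise given the labels and $y_1,\dots,y_N$, so it is independent of them. Under $\Pr_i$, the pair $(x_i,y_i)$ has the law \eqref{eq:coupling}. The other coordinates of $\xi_{b_i}$, the other $y$'s and the labels keep their joint law and are independent of this pair. In particular, $\xi_{b_i}+y_i$ is a standard white noise under $\Pr_i$.

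Work under $\Pr_i$ and condition on $y_1,\dots,y_N$, with $y_i\in\mathcal Y$. Then $\xi_{b_i}+y_i$ is Gaussian, and the inverse $\Gamma$ of its covariance operator has norm $2/(1-\vartheta)$. We have
\[
S_{b_i}=(\xi_{b_i}+y_i)+u\,,\qquad u=(f_{b_i}-y_i)+\eta_{b_i}\,,
\]
where $u$ is conditionally independent of $\xi_{b_i}$. Let $\tilde u$ be a conditionally independent copy of $u$. By the Cameron--Martin formula, the chi-square divergence of the conditional law of $S_{b_i}$ from that of $\xi_{b_i}+y_i$ equals $\E\exp\ip{u}{\Gamma\tilde u}-1$.

The exponent is bounded uniformly in $\iota$. By \eqref{eq:weak}, as $\iota\to0$ it converges in mean square, uniformly in the $y$'s, to $\ip{f_{b_i}-y_i}{\Gamma(f_{b_i}-y_i)}$. This limit is at most $\varepsilon^2/8$ by \eqref{eq:approx}. For small $\iota$, the two conditional laws are thus within $\varepsilon$ in total variation. Since the set $A_{b_i}$ does not depend on the labels,
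\[
{\Pr}_i\left[y_i\in\mathcal Y,\ S_{b_i}\in A_{b_i}\right]\geq{\Pr}_i\left[y_i\in\mathcal Y,\ \xi_{b_i}+y_i\in A_{b_i}\right]-\varepsilon\geq1-\alpha-\Pr[y\notin\mathcal Y]-\varepsilon\,.
\]
By Step 1, the left-hand side of \eqref{eq:encoder} is then at least $1-\alpha-\Pr[2(1+\vartheta)X<d^2]-3\varepsilon$. Intersecting with the event in \eqref{eq:far} costs at most another $\varepsilon$. The test accepts whenever some $S_{b_i}$ is in $A_{b_i}$, so some realization of $(m,\Omega)$ has all the stated properties.
\end{proof}

\subsubsection{Lower bounds}

(i) Let $x=\log\log B$, so that $x\geq C_0\log q$. Take $\vartheta=0$, $\varepsilon=(\gamma-\alpha)/10$, and $J=\lfloor qx/(2C_1)\rfloor$. For $C_0$ large, we have $J\geq1$ and $(qJ)^{C_1}\leq e^{x/2}$. The mean $m$ of Lemma \ref{lem:main} then satisfies $\|m\|\leq B$. Let $d^2=\E X=\Lambda(q+J)-\Lambda(q)$, which is at most $J\lambda_q$. Then
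\[
\Lambda(qx)\leq C\Lambda(q+J)\leq C(\rho+d^2)\,.
\]
A residual test has level $\alpha$, so $\sep(\psi,B)\geq c\rho$ by Theorem \ref{th:all}. If $d^2\leq8\lambda_1/\varepsilon$, this already gives the result. Otherwise, as $X$ has variance at most $2\lambda_1d^2$, Chebyshev's inequality gives $\Pr[2X<d^2]\leq8\lambda_1/d^2\leq\varepsilon$. Lemma \ref{lem:main} then provides a design with $\Delta\geq d^2/4$ and power at most $\alpha+5\varepsilon<\gamma$. Thus $\sep(\psi,B)\geq\max(c\rho,d^2/4)$, which proves (i).

(ii) Let $d^2=4(\tr W-C_2\rho)$ with $C_2>3$. We may assume that $d^2>0$. Take $J$ so large that $d^2\leq4J\lambda_q$ and $\E X\geq\tr W-2\rho$, which is possible since $\Lambda(q)\leq\rho$. Take $\vartheta$ so close to one that $d^2/(2+2\vartheta)\leq\tr W-(C_2-1)\rho$. The variance of $X$ is at most $2\|W\|_2^2\leq\rho^2$, so
\[
\Pr\left[2(1+\vartheta)X<d^2\right]\leq(C_2-3)^{-2}\leq(\gamma-\alpha)/2
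\]
for a large constant $C_2$. For every small $\varepsilon$, Lemma \ref{lem:main} gives $\sep(\psi,\infty)\geq(d-\varepsilon\sqrt{\lambda_1})^2$. Letting $\varepsilon\to0$ proves (ii). \qed

\subsection{Proof of Corollary \ref{cor}}

By the Cauchy--Schwarz inequality, $\Lambda(q\log\log B)\leq\rho\sqrt{\log\log B}$. The first claim follows from Theorems \ref{th:all} and \ref{th:res}.

For the sinc kernel, $\tr W=1$ and $\lambda_1\leq1/K$, because convolution with $w$ on the real line has norm $1/K$. Since $w\geq2/\pi$ on $[-1/(2K),1/(2K)]$, we have $c/K\leq\|W\|_2^2\leq\lambda_1$. Hence $r$ and $\nu$ are of order $K$, and Assumption \ref{ass:large} holds. Finally, $\|W\|_2^2\leq\lambda_1\Lambda(K)+\lambda_K\leq2\Lambda(K)/K$. So $\Lambda(K)\geq c$, while $\rho\leq\sqrt{q/K}$. The same two theorems give the second claim. \qed

\subsection{Proof of Theorem \ref{th:exact}}

\emph{Step 1: the variance function.} Take smooth functions $0\leq\chi_l\leq1$, $l\geq1$, with disjoint supports inside the ball of Assumption \ref{ass:band}, such that $\chi_l=1$ on an open ball $O_l$. Let the sequence $(h_l)$ visit every point of a countable dense subset of $\Sph$ infinitely often. Let $t_l\in(0,\kappa-1]$ decrease strictly to zero, so fast that
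\[
\Omega(z)=I+\sum_lt_l\,\chi_l(z)\,h_lh_l'
\]
converges uniformly together with all its derivatives. Then $\Omega$ is smooth and belongs to $\mathcal O_\kappa$.

\emph{Step 2: smooth functions supported in $O_l$ are dense in $L^2(P)$ for $\|\cdot\|_W$.} We have $\|f\|_W^2=\int|\hat f|^2d\mu$, where $\hat f(s)=\int f(z)\exp(is'z)\,dP(z)$. Suppose that $u\in L^2(\mu)$ is orthogonal to $\hat f$ for all smooth $f$ supported in $O_l$. Then $z\mapsto\int\bar u(s)\exp(is'z)\,d\mu(s)$ vanishes on $O_l$. This function is analytic because $\mu$ has bounded support, so it vanishes on $\R^k$, and $u=0$. The transforms of complex-valued smooth functions supported in $O_l$ are thus dense in $L^2(\mu)$, and taking real parts proves the claim. As $L^2(\mu)$ is infinite-dimensional, it also follows that all $\lambda_j$ are positive.

\emph{Step 3: every odd Lipschitz map can be approximated.} Let $\mathcal F$ be the linear space of maps $\Sph\to L^2(P)$ that are uniform limits, for $\|\cdot\|_W$, of maps $b\mapsto m'b/\sigma_b$ with $m$ smooth. Take $m=fh_l$ with $f$ supported in $O_l$, and use Step 2. We find that $\mathcal F$ contains
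\[
b\mapsto f\cdot(h_l'b)\left(1+t_l(h_l'b)^2\right)^{-1/2}\qquad\text{for all }f\in L^2(P)\text{ and }l\geq1\,.
\]
Fix $h$ in the dense set. Form divided differences of order $D$ at nodes $t_l$ with $h_l=h$, and let the nodes tend to zero. By \eqref{eq:der}, $\mathcal F$ contains $b\mapsto f\cdot(h'b)^{2D+1}$. Taking limits of Riemann sums, it contains the map $g_D$ of Lemma \ref{lem:rep}(i), for any odd Lipschitz $g$. It therefore contains $g$.

\emph{Step 4: the minimum power.} Let $M=\max_b\|\zeta(b)\|=\max_b\|\xi_b\|_W$. By \eqref{eq:triangle}, the infimum in the theorem is at least $\Pr[M<d-\sqrt t]$.

For the converse, fix $0<\varepsilon<\sqrt t/6$, and let $\Pi$ be the projection on the span $E_J$ of $\phi_1,\dots,\phi_J$. As $\zeta$ is continuous, we can choose $J$, $R_0$ and $\delta_1>0$ such that, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:good}
M\leq R_0\,,\qquad\max_b\|(I-\Pi)\zeta(b)\|\leq\varepsilon\,,\qquad\max_{|b-\tilde b|\leq\delta_1}\|\zeta(b)-\zeta(\tilde b)\|\leq\varepsilon\,.
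\end{equation}
Take a finite $\varepsilon$-net of the shell $\{u\in E_J:\ d+\varepsilon\leq\|u\|\leq d+\varepsilon+R_0\}$. Assign to each point of the net a finite $\delta_1$-dense subset of $\Sph$, in such a way that all the chosen points and their antipodes are distinct. Apply Lemma \ref{lem:curve} with $j_l=J+l$ and with $d+\varepsilon$ in place of $d$. It gives an odd Lipschitz $g$ with $\|g\|_W\geq d+\varepsilon$, such that $W^{1/2}g$ equals each point of the net on the subset assigned to it. By Step 3, there is a smooth $m$ with $\max_b\|F(b)-W^{1/2}g(b)\|\leq\varepsilon$. Hence $\Delta(m,\Omega)\geq d^2$.

On the event \eqref{eq:good}, let $M$ be attained at $b^*$. Then $M-\varepsilon\leq\|\Pi\zeta(b^*)\|\leq R_0$, so $-\Pi\zeta(b^*)$ is within $(d-M)_++2\varepsilon$ of the shell. Therefore $-\zeta(b^*)$ is within $(d-M)_++4\varepsilon$ of a point of the net. That point equals $W^{1/2}g(b)$ for some $b$ within $\delta_1$ of $b^*$. For this $b$,
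\[
\sqrt{\HICM^*}\leq\|F(b)+\zeta(b)\|\leq(d-M)_++6\varepsilon\,.
\]
It follows that $\Pr[\HICM^*>t]\leq\varepsilon+\Pr[M<d-\sqrt t+6\varepsilon]$. Letting $\varepsilon\to0$, the infimum is at most $\Pr[M\leq d-\sqrt t]$.

Finally, $M$ is the norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution function vanishes at zero. On $(0,\infty)$ it is positive and log-concave, see \cite{Borell}, and hence continuous. So $M$ has no atom, and the two bounds coincide. \qed

\end{document}
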